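# Learning the Best Under Constraints with Continuous Covariates: A Sharp Threshold for Instance Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence constrained best arm identification when the covariate ranges over $[0,1]^d$ and the mean performances lie in a ball of the reproducing kernel Hilbert space of a Matérn-$\nu$ kernel. The agent chooses where to sample and must return an $\epsilon$-optimal, $\epsilon$-feasible arm for every covariate. We first determine, up to constants, the sample complexity of the best correct algorithm tailored to each instance. We then ask whether a single algorithm can match all of these tailored algorithms, which is impossible even for a two-armed bandit. The answer has a sharp threshold in the smoothness. The optimal competitive ratio has order $1+\ell(\epsilon)/\log(1/\delta)$, where $\ell(\epsilon)$ equals $0$ for $\nu<1$, $\log\log(1/\epsilon)$ for $\nu=1$, and $\log(1/\epsilon)$ for $\nu>1$. Below the threshold, one algorithm is therefore optimal within a constant factor, uniformly over instances, tolerances and confidence levels, with no logarithmic loss and no additive term. For periodic covariates in dimension at least two, the threshold moves to $\nu=2$. The method also gives instance-optimal level set estimation and kernel bandit optimization for $\nu<1$.

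## 1. Introduction

Best arm identification (BAI) with covariates models experiments whose purpose is a personalized decision rule (Shen et al., 2021). Hu, Zhou and Hu (2026) recently analyzed a constrained version in which the agent also selects the covariate of each sample. For finitely many covariates and linear means, they gave an instance-dependent lower bound and an algorithm that matches it as the risk $\delta$ tends to zero. They left three extensions open: continuous covariates, Gaussian process models, and answers that are only $\epsilon$-optimal and feasible. We treat the three together, using the frequentist form of the Gaussian process model.

We also ask for a stronger guarantee. A bound as $\delta\to0$ allows an instance-dependent remainder, which may dominate at the risk level that a clinical trial or simulation study actually uses. We ask whether one algorithm can be within a constant factor of *every* correct algorithm, with a constant that does not depend on the instance, on $\epsilon$ or on $\delta$.

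There are two classical obstacles. First, a gap $\Delta$ of unknown size must be tested at many scales, which costs a factor $\log\log(1/\Delta)$ even with two arms (Farrell, 1964). Second, making $N$ noisy decisions all correctly costs a factor $\log N$ (Feige et al., 1994). An algorithm tailored to an instance pays neither cost, because it only verifies a guess. A continuum of covariates would seem to make both problems worse. We show that for rough kernels it removes both.

Our results are the following.

- We give an explicit quantity $\mathcal H_\epsilon(\mathcal P)$ such that the best algorithm tailored to an instance $\mathcal P$ needs order $\mathcal H_\epsilon(\mathcal P)\log(1/\delta)$ samples (Theorem 3.1 and Proposition 3.2).

- For $\nu<1$, we construct one algorithm that attains this order on all instances (Theorem 4.4). It makes high-confidence estimates on coarse cells and only checks them on fine cells.

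- For every $\nu$, we determine the smallest possible loss against the tailored algorithms, jointly in $\epsilon$ and $\delta$. The same algorithm attains it (Theorem 3.4). We also settle the periodic case and extend the positive result to continuous arms (Theorems 5.1 and 5.2).

Three lines of earlier work are relevant.

**Best Arm Identification.** Garivier and Kaufmann (2016) attained the instance-dependent lower bound as $\delta\to0$. At fixed $\delta$ it cannot be attained uniformly, and Chen and Li (2015) therefore studied a weaker benchmark that does not know the order of the arms. Their gap-entropy conjecture was recently resolved (Aronow et al., 2026; Yao et al., 2026), and the guarantee for a single algorithm retains an additive iterated-logarithm term. Our benchmark knows the entire instance.

**Continuous Domains.** Bachoc et al. (2021) characterized certified Lipschitz optimization without noise. With noise, de Montbrun and Gerchinovitz (2024) gave an instance-dependent upper bound, and Zhao (2026) related the value of the lower-bound game to an integral of inverse gaps. For Matérn kernels, Scarlett et al. (2017) proved minimax lower bounds. Shekhar and Javidi (2022) proved instance-dependent bounds on cumulative regret and left pure exploration open. Mason et al. (2022) and Zheng et al. (2026) studied level sets and near-optimal regions in kernel models. Our complexity measure and bump perturbations follow this literature. To our knowledge, neither a uniform constant-factor guarantee under noise nor a threshold for its existence was known.

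**Covariate Selection.** Char et al. (2019) studied covariate selection under Gaussian process priors. Refining a partition near a decision boundary is standard in active learning (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017). Sparsity of multiscale coefficients underlies wavelet shrinkage (Donoho and Johnstone, 1998) and adaptive sensing (Bull, 2013). Tests that are cheap on zero coefficients come from sequential sparse recovery (Malloy and Nowak, 2014). We use all three ideas. The new step is geometric: below the threshold, the norm bound allows only a few isolated hard covariates, counted over all locations and scales.

## 2. Problem Formulation

There are $K$ arms, and the covariate space is $\mathcal C=[0,1]^d$. Arm $i$ has mean objective $f_i(c)$ and mean constraint value $g_i(c)$. The constraint threshold is absorbed into $g_i$, so the agent wishes to solve

$$\max_{i\in[K]} f_i(c)\quad\text{s.t.}\quad g_i(c)\le0$$

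for every $c\in\mathcal C$. An instance is the map $\mathcal P=(f_i,g_i)_{i\in[K]}:\mathcal C\to\mathbb R^{2K}$.

**Assumption 2.1.** Every $f_i$ and $g_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu>0$. The kernel and $B$ are known. We write $\mathcal S(B)$ for this class.

**Assumption 2.2.** Sampling the pair $(i,c)$ returns $(f_i(c),g_i(c))$ plus an independent $N(0,I_2)$ vector.

The RKHS norm is equivalent to the norm of the Sobolev space $H^s(\mathcal C)$ with $s=\nu+d/2$ (Wendland, 2004). We use nothing else about the kernel. Ties and arms on the constraint boundary are allowed.

**Margins.** The possible answers at a covariate are $1,\dots,K$, together with the answer $0$, which declares that no arm is feasible. For $y=(f_i,g_i)_{i\in[K]}\in\mathbb R^{2K}$, let

$$M_0(y)=\min_k g_k,\qquad M_i(y)=\min\Big\{-g_i,\ \min_{k\ne i}\max\{f_i-f_k,\ g_k\}\Big\},\qquad \Delta(y)=\max_{0\le i\le K}M_i(y).$$

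Answer $i$ is *$\epsilon$-correct* at $y$ if $M_i(y)\ge-\epsilon$. For an arm, this means that $g_i\le\epsilon$ and that no arm with $g_k<-\epsilon$ is better by more than $\epsilon$.

We write $\Delta(c)=\Delta(\mathcal P(c))$. This gap reflects the arm categories of Hu et al. (2026): the best arm must be shown feasible, and each competitor must be shown either worse or infeasible. The case $K=1$ is level set estimation.

**Design points.** Let $\mathcal Q_j$ be the set of closed dyadic cubes in $\mathcal C$ of side $2^{-j}$, and call $j$ their level. Put $r=\lfloor\nu\rfloor$. Fix $D=\binom{r+d}{d}$ points of the unit cube that determine polynomials of degree at most $r$. Their affine images are the design points of a cube $Q$. Let $I_Q$ denote polynomial interpolation at these points, and let $\Lambda\ge1$ be its operator norm for the supremum norm on $Q$. This norm does not depend on $Q$.

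**Learning problem.** An algorithm samples arm–covariate pairs adaptively, stops after $\tau$ samples, and recommends a policy $\hat\pi:\mathcal C\to\{0,\dots,K\}$.

**Definition 2.3.** An algorithm is *$(\epsilon,\delta)$-PAC* if, for every $\mathcal P\in\mathcal S(B)$, it stops almost surely and

$$\mathbb P_{\mathcal P}\big(\hat\pi(c)\text{ is $\epsilon$-correct at }\mathcal P(c)\text{ for all }c\in\mathcal C\big)\ge1-\delta .$$

**Notation.** We write $|\cdot|$ for the maximum norm and set

$$\epsilon_j=2^{-j\nu},\qquad J=\max\{j:\epsilon_j\ge\epsilon\},\qquad L=\log(1/\delta).$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $K$, $B$ and the kernel. They never depend on $\mathcal P$, $\epsilon$ or $\delta$. Throughout, $\delta\le1/8$ and $\epsilon$ is below a sufficiently small constant.

## 3. Sample Complexity

We first find the cost of each instance for an algorithm tailored to it. We then state the main theorem, which measures the price of not knowing the instance.

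### 3.1. Sample Complexity Lower Bound

Let $\mathcal N(j,t)$ be the number of cubes in $\mathcal Q_j$ that meet $\{c:\Delta(c)\le t\}$. Define

$$\mathcal H_\epsilon(\mathcal P)=1+\sum_{j=0}^{J}\frac{\mathcal N(j,\epsilon_j)}{\epsilon_j^{2}}.\tag{1}$$

For $\nu<1$, Appendix A.1 gives the equivalent form

$$\mathcal H_\epsilon(\mathcal P)\asymp\int_{\mathcal C}\frac{dc}{(\Delta(c)+\epsilon)^{2+d/\nu}}.\tag{2}$$

**Theorem 3.1.** *For every $(\epsilon,\delta)$-PAC algorithm and every $\mathcal P\in\mathcal S(B/2)$,*

$$\mathbb E_{\mathcal P}[\tau]\gtrsim\mathcal H_\epsilon(\mathcal P)\log(1/\delta).$$

The radius $B/2$ leaves room for alternative instances. Any fixed radius below $B$ would serve.

### 3.2. Sample Complexity Upper Bound

Let $T^*(\mathcal P)$ be the infimum of $\mathbb E_{\mathcal P}[\tau]$ over all $(\epsilon,\delta)$-PAC algorithms. Such an algorithm may have $\mathcal P$ built into it, but it must remain correct on all of $\mathcal S(B)$.

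**Proposition 3.2.** *For every $\mathcal P\in\mathcal S(B)$, we have $T^*(\mathcal P)\lesssim\mathcal H_\epsilon(\mathcal P)\log(1/\delta)$. Hence $T^*(\mathcal P)\asymp\mathcal H_\epsilon(\mathcal P)\log(1/\delta)$ on $\mathcal S(B/2)$.*

### 3.3. An Instance-Optimality Perspective

**Definition 3.3.** The *optimal competitive ratio* is

$$\mathcal R(\epsilon,\delta)=\inf_{(\epsilon,\delta)\text{-PAC algorithms}}\ \ \sup_{\mathcal P\in\mathcal S(B/2)}\frac{\mathbb E_{\mathcal P}[\tau]}{T^*(\mathcal P)}.$$

**Theorem 3.4.** *For all $K\ge2$, $d\ge1$ and $\nu>0$,*

$$\mathcal R(\epsilon,\delta)\asymp1+\frac{\ell(\epsilon)}{\log(1/\delta)},\qquad
\ell(\epsilon)=\begin{cases}0,&\nu<1,\\ \log\log(1/\epsilon),&\nu=1,\\ \log(1/\epsilon),&\nu>1.\end{cases}\tag{3}$$

*In particular, a uniformly instance-optimal algorithm exists if and only if $\nu<1$.*

The threshold comes from the cost of isolating a hard covariate. The gap must rise by about $\epsilon$ within the resolution $\epsilon^{1/\nu}$, which requires slope $\epsilon^{1-1/\nu}$. For $\nu>1$ this slope is small, and an instance can contain polynomially many isolated decisions. For $\nu=1$ it can contain polylogarithmically many. For $\nu<1$ each one uses a constant share of the norm.

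**Remark 3.5.** The positive result needs more than the Hölder regularity of the RKHS. Over a Hölder ball of exponent $\nu<1$, the ratio is at least of order $\log(1/\epsilon)/\log(1/\delta)$. See Appendix A.4.

## 4. Multiscale Verification Algorithm

This section constructs an algorithm that attains (3). Extend the components of $\mathcal P$ to $\mathbb R^d$ with $H^s$ norms $\lesssim1$. For $Q\in\mathcal Q_k$, let $3Q$ be the concentric cube with three times its side. The *roughness* of $Q$ is

$$u_Q=\epsilon_k^{-1}\min_{q}\ \sup_{3Q}|\mathcal P-q|,$$

where $q$ ranges over $\mathbb R^{2K}$-valued polynomials of degree at most $r$. The following form of a standard Besov embedding says that few cubes are rough.

**Lemma 4.1.** *There are constants $p\ge2$ and $U\ge1$ such that every $\mathcal P\in\mathcal S(B)$ satisfies $\sum_{k\ge0}\sum_{Q\in\mathcal Q_k}u_Q^p\le U^p$.*

Since $I_Q$ reproduces polynomials, each $Q\in\mathcal Q_k$ satisfies

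$$\sup_Q|\mathcal P-I_Q\mathcal P|\le(1+\Lambda)u_Q\epsilon_k\le(1+\Lambda)U\epsilon_k.\tag{4}$$

Set $A=5\Lambda+(1+\Lambda)U$ and $a_j=A\epsilon_j$. Let $J'$ be the first level with $4a_{J'}\le\epsilon$, so that $J'\le J+O(1)$.

For a cube $Q$ with parent $Q'$, the *surplus* $\sigma_Q\in\mathbb R^{2KD}$ lists the values of $\mathcal P-I_{Q'}\mathcal P$ at the design points of $Q$. Thus

$$I_Q\mathcal P=I_{Q'}\mathcal P+I_Q\sigma_Q.$$

Sampling every arm once at each design point of $Q$ and of $Q'$ gives a *noisy copy* of $\sigma_Q$. This is an unbiased Gaussian vector with coordinate variances at most $1+\Lambda^2\le2\Lambda^2$.

Algorithm 1 estimates $\mathcal P$ on a set $S\subseteq\mathcal Q_j$, using a weight $w\ge|S|$ that accounts for a union bound. Let $S^{(m)}\subseteq\mathcal Q_{j-m}$ be the set of ancestors of $S$, with $S^{(0)}=S$, and put $N_m=|S^{(m)}|$. For a large constant $\kappa$, define

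$$t_m=\frac{\epsilon_j}{(m+1)^2},\qquad x_m=L+\kappa(m+1),\qquad n_m=\Big\lceil\frac{4\Lambda^2x_m}{t_m^2}\Big\rceil,\qquad n_m'=\Big\lceil\frac{4\Lambda^2(x_m+3\log w)}{t_m^2}\Big\rceil,$$

and

$$\Psi(\bar m)=L\sum_{m=0}^{\bar m}(m+1)^5N_m+\big((\bar m+1)^4N_{\bar m}+e^{\kappa\bar m}\big)\log w.\tag{5}$$

---

**Algorithm 1** Estimate and Verify

**Input:** level $j$, set $S\subseteq\mathcal Q_j$, weight $w$, risk $\delta$.

1. Choose $\bar m\in\{0,\dots,j\}$ to minimize $\Psi$.
2. For each $Q\in S^{(\bar m)}$, sample every arm $n'_{\bar m}$ times at each design point. Let $\hat{\mathcal P}_Q$ interpolate the averages.
3. For $m=\bar m-1,\dots,0$ and each $Q\in S^{(m)}$ with parent $Q'$:
   - Draw fresh noisy copies of $\sigma_Q$ one at a time, up to $n_m'$ copies.
   - As soon as at least $n_m$ copies have been drawn and their average has norm at most $2t_m$, stop and set $\hat\sigma_Q=0$.
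   - If this never happens, let $\hat\sigma_Q$ be the average of all $n_m'$ copies.
   - Set $\hat{\mathcal P}_Q=\hat{\mathcal P}_{Q'}+I_Q\hat\sigma_Q$.

**Return:** $(\hat{\mathcal P}_Q)_{Q\in S}$.

---

In expectation, the factor $\log w$ is paid only on the coarsest cubes and on cubes with a large surplus. The cheap check can err only when the surplus is large, and Lemma 4.1 limits the number of such cubes.

---

**Algorithm 2** Multiscale Verification

**Initialization:** $S_0=\{\mathcal C\}$.

For $j=0,\dots,J'$, while $S_j\ne\emptyset$:

1. Set $w_j=|S_j|\cdot\#\{k\le j:|S_k|=|S_j|\}$, and run Algorithm 1 on $(j,S_j,w_j,\delta)$.
2. Retire $Q\in S_j$ if $\min_{c\in Q}\Delta(\hat{\mathcal P}_Q(c))>3a_j$ or if $j=J'$. On a retired cube, set $\hat\pi(c)\in\arg\max_iM_i(\hat{\mathcal P}_Q(c))$.
3. Let $S_{j+1}$ consist of the children of the other cubes of $S_j$.

**Return:** $\hat\pi$, with ties and shared faces resolved by a fixed rule.

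---

The weight $w_j$ divides the risk among rounds according to their sizes. Dividing it according to their indices would reintroduce an iterated logarithm. Call round $j$ *accurate* if $\sup_Q|\hat{\mathcal P}_Q-\mathcal P|\le a_j$ for all $Q\in S_j$.

**Lemma 4.2.** *With probability at least $1-\delta$, all rounds are accurate. Given the earlier rounds, the expected number of samples in round $j$ is $\lesssim\epsilon_j^{-2}\min_{\bar m}\Psi(\bar m)$.*

Coarse estimation helps only if $N_m$ decreases with $m$. The next lemma provides this decrease, up to a controlled number of exceptions.

**Lemma 4.3.** *Let $\nu\le1$. For every constant $\Theta\ge1$ there is a constant $\Theta'\ge\Theta$ such that, for all $0\le m\le j$,*

$$\mathcal N(j-m,\Theta\epsilon_j)\lesssim2^{-m}\mathcal N(j,\Theta'\epsilon_j)+2^{2pm}V_j,$$

*where $V_j=1$ if $\nu<1$ and $V_j=(j+1)^{p+1}$ if $\nu=1$.*

Inaccurate runs may be long. We control them with the parallel simulation device of Chen and Li (2015). The *interleaved algorithm* runs independent copies $b=0,1,\dots$ of Algorithm 2, with risks $\delta8^{-b-1}$. Sample number $t$ goes to copy $b$, where $2^b$ is the largest power of two dividing $t$. The first copy to finish supplies the policy.

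**Theorem 4.4.** *For every $K\ge1$, the interleaved algorithm is $(\epsilon,\delta)$-PAC, and every $\mathcal P\in\mathcal S(B)$ satisfies*

$$\mathbb E_{\mathcal P}[\tau]\lesssim\mathcal H_\epsilon(\mathcal P)\big(\log(1/\delta)+\ell(\epsilon)\big).$$

## 5. Examples and Extensions

**Regular decision boundaries.** Suppose $\Delta$ is comparable to the distance from a smooth hypersurface. With constants depending on this example, (1) has order $\epsilon^{-1-d/\nu}$ for $\nu\le1$ and order $\epsilon^{-2-(d-1)/\nu}$ for $\nu\ge1$. When $\Delta\equiv0$, it has order $\epsilon^{-2-d/\nu}$.

**Periodic covariates.** For $d\ge2$, the hard instances in Theorem 3.4 use an edge of the cube. The threshold is higher when the domain has no boundary.

**Theorem 5.1.** *Let $\mathcal C=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, let $K\ge2$, and use the periodic space $H^{\nu+d/2}(\mathcal C)$ in Assumption 2.1. Then Theorem 3.1, Proposition 3.2 and Theorems 3.4 and 4.4 hold with $\ell(\epsilon)=0$ for $\nu<2$ and $\ell(\epsilon)=\log(1/\epsilon)$ for $\nu\ge2$.*

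Thus the Matérn-$1/2$ model admits an instance-optimal algorithm on both domains. The Matérn-$3/2$ model admits one on this torus but not on the cube. The Matérn-$5/2$ model admits one on neither.

**Continuous arms.** In kernel bandit optimization, there is a single function $f$ on $[0,1]^d$ with RKHS norm at most $B$, observed with standard Gaussian noise. An $(\epsilon,\delta)$-PAC algorithm must return $\hat x$ with $f(\hat x)\ge\max f-\epsilon$, with probability at least $1-\delta$.

**Theorem 5.2.** *Let $\nu<1$. There is an $(\epsilon,\delta)$-PAC optimization algorithm such that every $f$ with $\|f\|\le B$ satisfies*

$$\mathbb E_f[\tau]\lesssim\log(1/\delta)\int_{[0,1]^d}\frac{dx}{(\max f-f(x)+\epsilon)^{2+d/\nu}}.$$

*Every $(\epsilon,\delta)$-PAC algorithm satisfies the reverse inequality, up to a constant, at every $f$ with $\|f\|\le B/2$.*

## 6. Conclusion

With continuous covariates and a Matérn model, a single algorithm can match every instance-tailored algorithm exactly when the smoothness is below a threshold. At and above the threshold, we determined the order of the unavoidable loss. The results concern how samples are allocated over covariates: the number of arms is fixed, and the constants are not optimized in $K$ or $d$. Sharp constants and a classification of other kernels remain open.

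## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Bachoc, F., Cesari, T., and Gerchinovitz, S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

Bull, A. D. Spatially-adaptive sensing in nonparametric regression. *Annals of Statistics*, 2013.

Castro, R. and Nowak, R. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.

Char, I., et al. Offline contextual Bayesian optimization. *NeurIPS*, 2019.

Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

de Montbrun, É. and Gerchinovitz, S. Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 2024.

Donoho, D. and Johnstone, I. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

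Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 1994.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Hu, M., Zhou, E., and Hu, J. Learning the best under constraints: A duality-based framework. *ICML*, 2026.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Locatelli, A., Carpentier, A., and Kpotufe, S. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.

Malloy, M. and Nowak, R. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 2014.

Mason, B., Camilleri, R., Mukherjee, S., Jamieson, K., Nowak, R., and Jain, L. Nearly optimal algorithms for level set estimation. *AISTATS*, 2022.

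Minsker, S. Plug-in approach to active learning. *JMLR*, 2012.

Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

Shekhar, S. and Javidi, T. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297, 2022.

Shen, H., Hong, L. J., and Zhang, X. Ranking and selection with covariates for personalized decision making. *INFORMS Journal on Computing*, 2021.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2004.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

Zhao, R. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

Zheng, Y., Wang, H., Wang, W., and Ng, S. H. Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489, 2026.

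## A. Technical Appendices

The proof of Lemma 4.1 in Appendix A.5 uses no other result of this paper, so we use that lemma and (4) freely.

### A.1. Auxiliary Facts

**Lemma A.1.**

*(a) The functions $M_i$ and $\Delta$ are $2$-Lipschitz on $\mathbb R^{2K}$. Moreover, $\Delta\ge0$, and $M_i+M_k\le0$ for $i\ne k$.*

*(b) For every $y$, there are $y',y''$ within $2\Delta(y)+2\epsilon$ of $y$ that have no common $\epsilon$-correct answer.*

*Proof.* (a) The Lipschitz bound is immediate. A best feasible arm has $M_i\ge0$. If there is none, then $M_0>0$. Hence $\Delta\ge0$.

Consider two arms $i\ne k$. If $M_i\le g_k$, then $M_i+M_k\le0$ because $M_k\le-g_k$. The case $M_k\le g_i$ is symmetric. Otherwise $M_i\le f_i-f_k$ and $M_k\le f_k-f_i$. Finally, $M_0\le g_i\le-M_i$.

(b) For an arm $i$ and real $\lambda$, let $T_i^\lambda$ add $\lambda$ to $f_i$ and to each $g_k$ with $k\ne i$, and subtract $\lambda$ from $g_i$. Let $T_0^\lambda$ add $\lambda$ to every $g_k$. In both cases,

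$$M_i(T_i^\lambda y)=M_i(y)+\lambda.$$

Let $i$ attain $\Delta(y)$. For $\eta>0$, its margin at $T_i^{-\Delta(y)-\eta}y$ is negative, so some other answer has nonnegative margin there. Letting $\eta\to0$ gives $k\ne i$ with $M_k(y)\ge-2\Delta(y)$.

Take $\lambda=2\Delta(y)+2\epsilon$, $y'=T_i^\lambda y$ and $y''=T_k^\lambda y$. Then $M_i(y')\ge2\epsilon$ and $M_k(y'')\ge2\epsilon$. By (a), $i$ is the only $\epsilon$-correct answer at $y'$, and $k$ is the only one at $y''$. ∎

**Bumps.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|c|\le1/2$ and $0$ for $|c|\ge1$. Scaling in $H^s$ gives

$$\|\chi((\cdot-z)/h)\|\lesssim h^{-\nu}\qquad(0<h\le1).\tag{6}$$

**Running averages.** Let $\bar X_k$ be the average of $k$ independent copies of a centered Gaussian variable with variance at most $v$. Ville's inequality for the supermartingale $\exp(kt\bar X_k/v-kt^2/(2v))$ gives

$$\mathbb P(\exists k\ge n:\bar X_k\ge t)\le e^{-nt^2/(2v)}.\tag{7}$$

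**Stability of (1).** For every constant $\Theta$,

$$\sum_{j=0}^{J'}\epsilon_j^{-2}\mathcal N(j,\Theta\epsilon_j)\lesssim\mathcal H_\epsilon(\mathcal P).\tag{8}$$

To see this, choose a constant integer $k\ge J'-J$ with $2^{k\nu}\ge\Theta$. For $j\ge k$, we have $\mathcal N(j,\Theta\epsilon_j)\le2^{kd}\mathcal N(j-k,\epsilon_{j-k})$. The terms with $j<k$ sum to $O(1)$.

**Proof of (2).** For $\nu<1$ we have $r=0$, so $\Delta$ varies by at most $4U\epsilon_j$ on a cube of level $j$. Therefore

$$2^{jd}\operatorname{vol}\{\Delta\le\epsilon_j\}\le\mathcal N(j,\epsilon_j)\le2^{jd}\operatorname{vol}\{\Delta\le(1+4U)\epsilon_j\}.$$

Insert these bounds into (1), use $2^{jd}=\epsilon_j^{-d/\nu}$, and sum the geometric series at each $c$. Additive constants are absorbed because $\Delta\lesssim1$. ∎

### A.2. Proof of Theorem 3.1

Assume $\mathbb E_{\mathcal P}[\tau]<\infty$. Suppose that $\mathcal P'$ agrees with $\mathcal P$ outside a set $G\subseteq\mathcal C$ and that $|\mathcal P'-\mathcal P|\le\lambda$. Let $\tau_G$ count the samples with covariate in $G$. The chain rule and data processing, as in Lemma 1 of Kaufmann et al. (2016), give

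$$\lambda^2\,\mathbb E_{\mathcal P}[\tau_G]\ge\mathrm{kl}\big(\mathbb P_{\mathcal P}(E),\mathbb P_{\mathcal P'}(E)\big)$$

for every event $E$ determined at time $\tau$, where $\mathrm{kl}$ is the Bernoulli relative entropy. If $\mathbb P_{\mathcal P}(E)\ge1/2$ and $\mathbb P_{\mathcal P'}(E)\le\delta$, then

$$\mathbb E_{\mathcal P}[\tau_G]\ge\frac{1}{2\lambda^2}\log\frac1{4\delta}\ge\frac{L}{6\lambda^2}.\tag{9}$$

Now suppose that two such alternatives in $\mathcal S(B)$ have no common $\epsilon$-correct answer at some covariate $z$. The answer $\hat\pi(z)$ is always wrong for at least one of them. For one of the two, this has probability at least $1/2$ under $\mathcal P$, so (9) holds.

First apply this to the two constant instances given by Lemma A.1(b) at $y=0$, with $G=\mathcal C$ and $\lambda\lesssim1$. We obtain $\mathbb E_{\mathcal P}[\tau]\gtrsim L$. This accounts for the levels below any constant $j_0$ in (1).

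For $j_0\le j\le J$ and each $Q$ counted by $\mathcal N(j,\epsilon_j)$, choose $z_Q\in Q$ with $\Delta(z_Q)\le\epsilon_j$. Let $G_Q$ be the open ball around $z_Q$ of radius $\rho_02^{-j}$. Apply Lemma A.1(b) to $y=\mathcal P(z_Q)$, and define

$$\mathcal P'=\mathcal P+(y'-y)\,\chi\!\left(\frac{\cdot-z_Q}{\rho_02^{-j}}\right).$$

Define $\mathcal P''$ in the same way from $y''$. The perturbations have height at most $4\epsilon_j$ and, by (6), norm $\lesssim\rho_0^{-\nu}$. Choose the constant $\rho_0$ so that this norm is at most $B/2$, and then choose $j_0$ with $\rho_02^{-j_0}\le1/4$. Inequality (9) gives

$$\mathbb E_{\mathcal P}[\tau_{G_Q}]\gtrsim\epsilon_j^{-2}L.$$

Select disjoint balls greedily, from the finest level to the coarsest. Every ball meets a selected ball of the same or a finer level. A selected ball of level $k$ meets $O(1)$ balls at each level $j\le k$, and $\sum_{j\le k}\epsilon_j^{-2}\lesssim\epsilon_k^{-2}$. The selected balls therefore carry a constant fraction of $\sum_{j=j_0}^J\epsilon_j^{-2}\mathcal N(j,\epsilon_j)$. Summing their sample counts proves the theorem. ∎

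### A.3. Proof of Proposition 3.2

Fix $\mathcal P$ and a policy $\pi(c)\in\arg\max_iM_i(\mathcal P(c))$. Starting from $\mathcal C$, subdivide a cube of level $j<J'$ whenever it meets $\{\Delta\le4a_j\}$. By (8), the leaves of this tree satisfy

$$\sum_{\text{leaves }Q}\epsilon_{\mathrm{level}(Q)}^{-2}\lesssim\mathcal H_\epsilon(\mathcal P).$$

Test the leaves in turn. On a leaf of level $j$, repeatedly sample all arms at all design points. The leaf passes once at least $8\epsilon_j^{-2}\log(2/\delta)$ repetitions have been made and all averages are within $\epsilon_j/2$ of the values of $\mathcal P$. If every leaf passes, return $\pi$.

Under $\mathcal P$, summing the Gaussian tail bound over the number of repetitions shows that a leaf costs $\lesssim\epsilon_j^{-2}L$ samples in expectation. The total is $\lesssim\mathcal H_\epsilon(\mathcal P)L$.

Now let the true instance be any $\mathcal P'\in\mathcal S(B)$. Suppose that $|\mathcal P'-\mathcal P|\le\epsilon_j$ at the design points of a leaf of level $j$. By (4), $|\mathcal P'-\mathcal P|\le2a_j$ on that leaf, and so

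$$M_{\pi(c)}(\mathcal P'(c))\ge\Delta(\mathcal P(c))-4a_j\ge-\epsilon$$

there. If $\pi$ is not $\epsilon$-correct for $\mathcal P'$, some fixed coordinate at a design point of some fixed leaf must therefore differ by more than $\epsilon_j$. By (7), that leaf passes with probability at most $\delta/2$.

To ensure termination, alternate these samples with those of a second procedure. It estimates the means at all design points of level $J'$ to accuracy $\epsilon_{J'}$, with total failure probability $\delta/2$, and returns the plug-in policy. This policy is $\epsilon$-correct by (4) when the estimates are accurate. Return the answer of whichever procedure finishes first. The result is $(\epsilon,\delta)$-PAC, and the cost under $\mathcal P$ at most doubles. ∎

### A.4. Proof of Theorem 3.4

The upper bound follows from Theorems 3.1 and 4.4. Since $\mathcal R\ge1$, it remains to prove $\mathcal R\gtrsim\ell(\epsilon)/L$ for $\nu\ge1$. We construct instances that encode $N$ independent signs and have $\mathcal H_\epsilon\lesssim N\epsilon^{-2}$.

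**Construction.** Write $c=(c_1,\dots,c_d)$, and let $\beta,\gamma>0$ be small constants. Choose an even integer $N$ with $N\asymp\epsilon^{-\gamma}$ if $\nu>1$ and $N\asymp J^{1/4}$ if $\nu=1$. In both cases $\log N\asymp\ell(\epsilon)$.

Put $\alpha=\beta N^{-\lceil s\rceil}$ and $z_k=(k/N,0,\dots,0)$ for $0\le k\le N$. For $v\in\{\pm1\}^N$, let

$$W(c)=\beta\sum_{i=2}^dc_i,\qquad b_v(c)=2\epsilon\sum_{k=1}^Nv_k\,\chi(4N(c-z_k)).$$

For $\nu>1$, let $\omega(c)=\alpha\sin(\pi Nc_1)$. For $\nu=1$, let $I$ be the set of integers in $(J/4,J/2]$, put $\psi_l(c)=c_1\chi(2^lc)$, and let

$$\omega(c)=\alpha\sin(\pi Nc_1)+\frac{\beta}{|I|}\sum_{k=0}^N(-1)^k\sum_{l\in I}\psi_l(c-z_k).$$

For small $\epsilon$, the added terms for different $k$ have disjoint supports, and each has the same sign as the sine.

With $\beta_0=(d+2)\beta$, define $\mathcal P_v$ by

$$(f_1,g_1)=(0,-\beta_0),\qquad(f_2,g_2)=(-W-b_v-\omega,\ W+b_v-\omega),\qquad(f_i,g_i)=(0,\beta_0)\quad(i\ge3).$$

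Since $|f_2|,|g_2|\le\beta_0$, direct substitution gives

$$M_1=-M_2=W+|\omega|+b_v,\qquad\Delta=\big|W+|\omega|+b_v\big|.\tag{10}$$

At $z_k$ we have $M_1=2\epsilon v_k$ for $1\le k\le N$. By Lemma A.1(a), every $\epsilon$-correct policy determines $v$.

**Norms.** The constant functions, $W$ and the sine term have norm $\lesssim\beta$. By (6), $\|b_v\|\lesssim\epsilon N^{1+\nu}$, which tends to zero for small $\gamma$.

For $\nu=1$, the Fourier transform of $\psi_l$ is $2^{-l(1+d)}\hat\psi_0(2^{-l}\xi)$, and $2s+d=2(1+d)$. Hence, for $l\le l'$,

$$|\langle\psi_l,\psi_{l'}\rangle_{H^s}|\lesssim\|\hat\psi_{l'}\|_\infty\int(1+\|\xi\|_2^2)^s|\hat\psi_l(\xi)|\,d\xi\lesssim2^{-(l'-l)(1+d)}.$$

It follows that $\|\sum_{l\in I}\psi_l\|\lesssim|I|^{1/2}$. The added terms thus have total norm $\lesssim NJ^{-1/2}$, which tends to zero. For small $\beta$ and $\epsilon$, every $\mathcal P_v$ lies in $\mathcal S(B/2)$.

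**Complexity.** Let $\varrho(c)=\min_k|c-z_k|$. Then $W+|\omega|\ge\alpha\varrho$ everywhere. When $\nu=1$, we also have $W+|\omega|\ge\beta\varrho$ wherever $\varrho\le2^{-J/2-1}$.

For $j\le J$, (10) shows that $\Delta\le\epsilon_j$ implies $W+|\omega|\le3\epsilon_j$, and hence $\varrho\le3\epsilon_j/\alpha$. Since $\epsilon_j\le2^{-j}$, this gives $\mathcal N(j,\epsilon_j)\lesssim N\alpha^{-d}$.

If also $j\ge3J/4$, then $\Delta\le\epsilon_j$ implies $\varrho\lesssim2^{-j}$. For $\nu>1$, this holds because $2^{-j(\nu-1)}\lesssim\alpha$ when $\gamma$ is small. For $\nu=1$, it holds because $3\epsilon_j/\alpha\le2^{-J/2-1}$, so the bound with $\beta$ applies. At these levels, $\mathcal N(j,\epsilon_j)\lesssim N$. For small $\gamma$, we conclude that

$$\mathcal H_\epsilon(\mathcal P_v)\lesssim N\epsilon^{-2}+N\alpha^{-d}\epsilon^{-3/2}\lesssim N\epsilon^{-2}.\tag{11}$$

**Recovering the signs.** Draw $v$ uniformly and run any $(\epsilon,\delta)$-PAC algorithm. We may assume that $\mathbb E[\tau]<\infty$. Each observation depends on at most one sign, so the signs remain independent under the posterior. Let $O_k$ be the posterior log-odds of $v_k$ at time $\tau$, and let $\tau_k$ count the samples in the support of its bump.

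Given $v$, each increment of $v_kO_k$ is conditionally Gaussian with some mean $\mu\in[0,16\epsilon^2]$ and variance $2\mu$. With $x=16\epsilon^2\mathbb E[\tau_k]$, optional stopping and Cauchy–Schwarz give

$$\mathbb E|O_k|\le x+\sqrt{2x}\le2x+1.$$

Suppose that $\mathbb E[\tau]\le N\log N/(512\epsilon^2)$. For large $N$, we then have $\mathbb E\sum_k|O_k|\le(N\log N)/8$. By Markov's inequality, with probability at least $1/2$, at least half of the signs satisfy $|O_k|\le\frac12\log N$. On that event, the posterior probability of any single sign vector is at most

$$\prod_k(1+e^{-|O_k|})^{-1}\le(1+N^{-1/2})^{-N/2}.$$

The success probability is therefore at most $1/2+o(1)$, contradicting $\delta\le1/8$.

Hence some $v$ satisfies $\mathbb E_{\mathcal P_v}[\tau]\gtrsim N\epsilon^{-2}\log N$. By (11) and Proposition 3.2, $T^*(\mathcal P_v)\lesssim N\epsilon^{-2}L$. Dividing proves the theorem. ∎

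**Proof of Remark 3.5.** The proof of Proposition 3.2 needs only the last bound in (4), which holds on a Hölder ball. In the construction above, take $W=\omega=0$. Place $N\asymp\epsilon^{-d/\nu}$ disjoint bumps of heights $\pm2\epsilon$ on a full grid, with radius a large constant multiple of $\epsilon^{1/\nu}$. These instances have small Hölder norm, and (1) gives $\mathcal H_\epsilon\lesssim\epsilon^{-2-d/\nu}\asymp N\epsilon^{-2}$. The sign argument applies unchanged. ∎

### A.5. Proof of Lemma 4.1

It suffices to treat one component $F\in H^s(\mathbb R^d)$. In this proof, dyadic cubes range over all of $\mathbb R^d$.

Split $F=\sum_{l\ge0}F_l$ by restricting its Fourier transform to the unit ball for $l=0$ and to $2^{l-1}<\|\xi\|_2\le2^l$ for $l\ge1$. The series converges uniformly because $s>d/2$. With $b_l=2^{ls}\|F_l\|_{L^2}$, we have $\sum_lb_l^2\lesssim1$.

For a cube $Q$ of level $l$, the rescaled Sobolev inequality gives

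$$\sup_{3Q}|G|^2\lesssim2^{ld}\sum_{i=0}^{d}2^{-2li}\|\nabla^iG\|_{L^2(3Q)}^2.$$

Apply it to derivatives of $F_l$, sum over $Q$, and use the frequency bound. For $i\in\{0,r+1\}$, this yields

$$\sum_{Q\text{ of level }l}\ \sup_{3Q}|\nabla^iF_l|^2\lesssim2^{2l(i-\nu)}b_l^2.\tag{12}$$

Let $E(G,Q)$ be the error of best uniform approximation of $G$ on $3Q$ by polynomials of degree at most $r$. Let $E_k(G)$ be the $\ell^p$ norm of these errors over the cubes of level $k$. Choose $p\ge2$ so that $\theta:=r+1-\nu-d/p>0$.

If $l\ge k$, approximate $F_l$ by zero. Each cube of level $l$ meets $3Q$ for only $O(1)$ cubes $Q$ of level $k$. Thus (12) gives $E_k(F_l)\lesssim2^{-l\nu}b_l$.

If $l<k$, use Taylor's theorem. Each cube of level $l$ has $2^{(k-l)d}$ descendants of level $k$, so

$$E_k(F_l)\lesssim2^{-k(r+1)}\,2^{(k-l)d/p}\,2^{l(r+1-\nu)}b_l.$$

Since $E_k$ is a seminorm,

$$2^{k\nu}E_k(F)\lesssim\sum_l2^{-\min\{\nu,\theta\}|k-l|}\,b_l.$$

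By Young's inequality, the left side has bounded $\ell^2$ norm in $k$. Its $\ell^p$ norm is therefore bounded as well, which is the claim. ∎

### A.6. Proof of Lemma 4.2

For $m\ge0$, call a pair $(j,Q)$ *large at depth $m$* if $j>m$, $Q\in\mathcal Q_{j-m}$ and $|\sigma_Q|>\epsilon_j/(m+1)^2$. By (4), the parent $Q'$ of such a cube satisfies

$$u_{Q'}>\frac{2^{-(m+1)\nu}}{(1+\Lambda)(m+1)^2}.$$

The cube and the depth determine $j$. By Lemma 4.1, the number of large pairs at depth $m$, *over all rounds together*, is at most $e^{\kappa_1(m+1)}$ for a constant $\kappa_1$. This set of pairs is deterministic.

**Accuracy.** We exclude two kinds of error.

The first is that the check sets $\hat\sigma_Q=0$ although $|\sigma_Q|>3t_m$. This can happen only at a large pair, and it requires a running average to deviate by more than $t_m$ after at least $n_m$ copies. By (7), its total probability over all rounds is at most

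$$\sum_{m\ge0}e^{\kappa_1(m+1)}\cdot4KD\,\delta e^{-\kappa(m+1)}\le\delta/2$$

for large $\kappa$.

The second is that an average of $n_m'$ observations, in Step 2 or Step 3, deviates from its mean by more than $t_m$. Given the past, its probability in round $j$ is at most

$$\sum_{m\ge0}|S_j|\cdot4KD\,\delta e^{-\kappa(m+1)}w_j^{-3}\le\frac{\delta}{6w_j^2}.$$

The pairs $(|S_j|,\ \#\{k\le j:|S_k|=|S_j|\})$ are distinct pairs of positive integers. Hence $\sum_jw_j^{-2}\le(\pi^2/6)^2<3$ on every sample path. The second kind of error thus has total probability at most $\delta/2$.

If neither error occurs, every vector estimated at depth $m$ is within $3t_m$ of its target. Telescoping along the ancestors of $Q\in S_j$ gives

$$\sup_Q|\hat{\mathcal P}_Q-I_Q\mathcal P|\le3\Lambda\sum_{m\ge0}t_m\le5\Lambda\epsilon_j.$$

Together with (4), this proves accuracy.

**Cost.** Step 2 uses

$$\lesssim\epsilon_j^{-2}(\bar m+1)^4N_{\bar m}(x_{\bar m}+\log w_j)$$

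samples. In Step 3, first suppose $|\sigma_Q|\le t_m$. Continuing beyond $k\ge n_m$ copies requires a deviation greater than $t_m$, which has probability at most $4KD\exp(-kt_m^2/(4\Lambda^2))$. The expected number of copies is therefore $\lesssim t_m^{-2}x_m$.

Each of the at most $e^{\kappa_1(m+1)}$ other cubes at depth $m$ costs an additional $O(t_m^{-2}\log w_j)$. Finally, $x_m\lesssim(m+1)L$, and for $\kappa>\kappa_1$,

$$\sum_{m<\bar m}(m+1)^4e^{\kappa_1(m+1)}\lesssim e^{\kappa\bar m}.$$

Adding the costs gives $O(\epsilon_j^{-2}\Psi(\bar m))$. ∎

### A.7. Proof of Lemma 4.3

**The case $\nu<1$.** We use the following property.

> **(T)** If $R\in\mathcal Q_{j-m}$, $c\in R$ and $u_R\le2^{-m\nu}$, then at least $2^{m-1}$ cubes of $\mathcal Q_j$ contain a point of $3R$ at which $\Delta\le\Delta(c)+4\epsilon_j$.

For $\nu<1$, the hypothesis implies that $\mathcal P$ is within $\epsilon_j$ of a constant on $R$. All $2^{md}$ subcubes of $R$ therefore qualify.

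Consider the cubes counted by $\mathcal N(j-m,\Theta\epsilon_j)$. By Lemma 4.1, at most $U^p2^{p\nu m}$ of them violate the roughness hypothesis of (T). Each of the others yields at least $2^{m-1}$ cubes counted by $\mathcal N(j,(\Theta+4)\epsilon_j)$. Each of those is obtained only $O(1)$ times. This proves the claim.

**The case $\nu=1$.** Here $r=1$ and $\epsilon_k=2^{-k}$. Put $\eta=2^{-m}/(j+1)$, and consider only cubes of level at most $j$. Call a cube *clean* if it and all its descendants in this range have roughness at most $\eta$.

At most $(j+1)(U/\eta)^p\lesssim2^{pm}V_j$ cubes are not clean. Every maximal clean cube is either $\mathcal C$ or a child of one of these. So there are also $\lesssim2^{pm}V_j$ maximal clean cubes.

Fix a maximal clean cube $R_0$ of level at most $j-m$. Let $q_Q$ be the best affine approximation to $\mathcal P$ on $3Q$, and put $G=\nabla q_{R_0}$. For a cube $Q$ of level $k$ whose parent $Q'$ lies in $R_0$, we have $|q_Q-q_{Q'}|\le3\eta2^{-k}$ on $Q$. Their gradients therefore differ by $O(\eta)$. Summing along ancestors shows that $\nabla q_Q$ is within $O(2^{-m})$ of $G$ for every $Q\subseteq R_0$.

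Given $x,y\in R_0$, choose a cube $Q\subseteq R_0$ containing $x$, of the largest level $k\le j$ with $2^{-k}\ge|x-y|$. Then $y\in3Q$ and $2^{-k}\le2|x-y|+2^{-j}$. Consequently,

$$|\mathcal P(y)-\mathcal P(x)-G(y-x)|\lesssim2^{-m}\big(|x-y|+2^{-j}\big).\tag{13}$$

Each set $\{M_i\le t\}\subseteq\mathbb R^{2K}$ is a union of $K$ convex sets. Hence $\{\Delta\le\Theta\epsilon_j\}\subseteq\mathbb R^{2K}$ is a union of $O(1)$ convex sets $Y$. For each of them, let $E=R_0\cap\mathcal P^{-1}(Y)$. Put $\rho=2^{m-j}$.

If $E$ has diameter at most $2\rho$, it meets $O(1)$ cubes of level $j-m$. Over all $R_0$ and $Y$, these cases contribute $O(2^{pm}V_j)$ cubes.

Otherwise, every $x\in E$ has some $y\in E$ with $|x-y|\ge\rho$. For $0\le\theta\le\rho/|x-y|$, two applications of (13) give

$$\big|\mathcal P(x+\theta(y-x))-(1-\theta)\mathcal P(x)-\theta\mathcal P(y)\big|\lesssim2^{-m}(\rho+2^{-j})\lesssim\epsilon_j.$$

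The convex combination lies in $Y$. Thus $\Delta\le\Theta'\epsilon_j$ along a segment of length $\rho$ starting at $x$, for a constant $\Theta'$. This segment meets at least $2^m$ cubes of level $j$.

Assign one such segment to each remaining cube counted by $\mathcal N(j-m,\Theta\epsilon_j)$. The segment stays within distance $\rho$ of that cube, so each cube of level $j$ is used $O(1)$ times. The number of remaining cubes is therefore $\lesssim2^{-m}\mathcal N(j,\Theta'\epsilon_j)$. ∎

### A.8. Proof of Theorem 4.4

We first analyze one run of Algorithm 2. Let $\mathcal E$ be the event that all its rounds are accurate.

**Correctness.** In an accurate round, all estimated margins are within $2a_j$ of the true margins. On a cube retired before level $J'$, the recommended answer therefore has true margin greater than $a_j$. At level $J'$, it has true margin at least $-2a_{J'}\ge-\epsilon$. So the policy is $\epsilon$-correct on $\mathcal E$.

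**Active cubes.** Round $0$ costs $O(L)$. Fix $j\ge1$, and suppose that $S_j\ne\emptyset$ and all earlier rounds were accurate. Put $\Theta=5\cdot2^\nu A$. The retirement rule has two consequences.

1. The parent of each cube in $S_j$ meets $\{\Delta\le\Theta\epsilon_j\}$. Hence $N_m\le2^d\mathcal N(j-m,\Theta\epsilon_j)$ for $0\le m\le j$.
2. For $k\le j$, every cube of level $k$ that meets $\{\Delta\le a_k\}$ belongs to $S_k$.

Take $\Theta'$ from Lemma 4.3 if $\nu\le1$, and take $\Theta'=\Theta$ otherwise. Let $n=\mathcal N(j,\Theta'\epsilon_j)$. Then $1\le n\le2^{jd}$ and $w_j\le2^dn(j+1)$. We claim that

$$\min_{\bar m}\Psi(\bar m)\lesssim n\,(L+\ell(\epsilon)).\tag{14}$$

The choice $\bar m=0$ always gives

$$\Psi(0)\lesssim n(L+\log w_j).\tag{15}$$

A second bound is available when $\nu\le1$ and $V_j\le n^{1/4}$. Take $\bar m=\lfloor\gamma\log_2n\rfloor$, where the constant $\gamma\in(0,1/2]$ is small enough that $\bar m\le j$, $2^{2p\bar m}\le n^{1/4}$ and $e^{\kappa\bar m}\le n^{1/2}$. For $m\le\bar m$, Lemma 4.3 gives $N_m\lesssim2^{-m}n+n^{1/2}\lesssim2^{-m}n$. Substituting into (5),

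$$\Psi(\bar m)\lesssim nL+n^{1-\gamma/2}\log w_j.\tag{16}$$

*If $\nu>1$,* then $\log w_j\lesssim j+1\lesssim\log(1/\epsilon)$, and (15) gives (14).

*If $\nu=1$* and $n<V_j^4$, then $\log w_j\lesssim\log(j+2)\lesssim\log\log(1/\epsilon)$, and (15) suffices. If instead $n\ge V_j^4$, then $\log w_j\lesssim\log(2n)$, and (16) gives $\Psi(\bar m)\lesssim nL$.

*If $\nu<1$,* then (16) applies, and it remains to show $\log w_j\lesssim\log(2n)$. Let $N=|S_j|$. Choose a point $c$ with $\Delta(c)\le\Theta\epsilon_j$, a constant integer $k_0$ with $2^{k_0\nu}\ge\Theta$, and the least integer $m$ with $2^{m-1}>N$.

Suppose that $m\le k\le j-k_0$ and $|S_k|=N$. Then $\Delta(c)\le\epsilon_k$. Let $R$ be a cube of level $k-m$ containing $c$. If $u_R\le2^{-m\nu}$, property (T) gives more than $N$ cubes of level $k$ that meet $\{\Delta\le5\epsilon_k\}$. Since $A\ge5$, consequence 2 puts all of them in $S_k$, a contradiction.

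Thus $u_R>2^{-m\nu}$. Different values of $k$ give different cubes $R$, so Lemma 4.1 yields

$$\#\{k\le j:|S_k|=N\}\le k_0+m+U^p2^{p\nu m}.$$

The right side is polynomial in $N$, and $N\le2^dn$. Hence $\log w_j\lesssim\log(2n)$, which completes the proof of (14).

**Total cost.** The event that the rounds before $j$ are accurate contains $\mathcal E$ and is determined before round $j$. Lemma 4.2, (14) and (8) therefore give

$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\lesssim\mathcal H_\epsilon(\mathcal P)(L+\ell(\epsilon)).\tag{17}$$

Now consider the interleaved algorithm. Give each copy its own noise sequence, and define its sample count $\tau_b$ and accuracy event $\mathcal E_b$ as if it ran to completion. Each $\tau_b$ is finite. The error probability is at most $\sum_b\delta8^{-b-1}\le\delta$.

For every $b$, we have $\tau\le2^{b+1}\tau_b$. Almost surely some $\mathcal E_b$ occurs. Splitting according to the first such $b$, and using independence and (17),

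$$\mathbb E[\tau]\le\sum_{b\ge0}8^{-b}\,2^{b+1}\,\mathbb E[\tau_b\mathbf 1_{\mathcal E_b}]\lesssim\mathcal H_\epsilon(\mathcal P)\sum_{b\ge0}4^{-b}\big(L+b+\ell(\epsilon)\big).$$

This proves the theorem. ∎

### A.9. Proof of Theorem 5.1

Apply the proof of Lemma 4.1 to the periodic extension of $\mathcal P$, multiplied by a smooth cutoff equal to one on $[-1,2]^d$. The proofs of Theorem 3.1, Proposition 3.2 and Lemma 4.2 then carry over, with bumps periodized. So does the upper bound with $\ell(\epsilon)=\log(1/\epsilon)$, which uses only (15).

**The case $\nu<2$.** The arguments for $\nu<1$ in Appendices A.7 and A.8 use that restriction only through property (T) and the inequality $p\nu\le2p$. It therefore suffices to prove (T) on the torus for $1\le\nu<2$.

Under the hypothesis of (T), some affine map $q$ is within $\epsilon_j$ of $\mathcal P$ on $3R\subset\mathbb R^d$. Put $t=\Delta(q(c))\ge0$. We claim that every sphere $\{z:|z-c|=\rho\}$ contains a point with $\Delta(q(z))\le t$.

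Suppose not. The open sets $\{M_i\circ q>t\}$ then cover the sphere, and they are disjoint by Lemma A.1(a). Since $d\ge2$, the sphere is connected, so it lies in one of these sets, say the $i$th.

However, $M_i(q(c))\le t$. By the form of $M_i$, the point $c$ lies in a subset of $\{M_i\circ q\le t\}$ defined by at most two affine inequalities. In dimension $d\ge2$, such a set contains a ray from $c$: take a direction annihilated by the first linear part, and choose its sign so that the second does not increase. This ray meets the sphere, a contradiction.

Thus, for every $\rho\le2^{m-j-1}$, some point of $3R$ at distance $\rho$ from $c$ has true gap at most $\Delta(c)+4\epsilon_j$. Since $\rho\le1/2$, this is also its distance from $c$ on the torus. One cube of level $j$ accounts for an interval of radii of length at most $2^{-j}$. At least $2^{m-1}$ cubes are needed, which proves (T).

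**The case $\nu\ge2$.** Use the construction for $\nu>1$ in Appendix A.4, with periodized bumps and

$$W(c)=\beta\sum_{i=2}^d\sin^2(\pi c_i).$$

The function $\omega$ is periodic because $N$ is even. For $j\le J$, the condition $\Delta\le\epsilon_j$ forces $c_2,\dots,c_d$ to lie within $O(\epsilon_j^{1/2})=O(2^{-j})$ of zero. It also forces $c_1$ to lie within $3\epsilon_j/\alpha$ of the grid $\{k/N\}$. Hence (11) still holds, and the sign argument gives $\mathcal R\gtrsim\log(1/\epsilon)/L$. ∎

### A.10. Proof of Theorem 5.2

Put $\Delta(x)=\max f-f(x)$, and define $\mathcal H_\epsilon$ by (1). Formula (2) and property (T) hold with the same proofs.

**Upper bound.** Run the interleaved algorithm on the single function $f$. In round $j$, estimate the gap by $\hat f^*-\hat f_Q(x)$, where $\hat f^*$ is the largest estimated value over all active cubes.

By induction over accurate rounds, a cube containing a maximizer is never retired before level $J'$, and the estimated gap is within $2a_j$ of $\Delta$. The cost analysis in Appendix A.8 needs nothing more from the estimates. At level $J'$, return a point attaining $\hat f^*$. Its true gap is at most $2a_{J'}\le\epsilon$.

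**Lower bound.** Take the disjoint balls selected in Appendix A.2. Adding a bump of height $3\epsilon_j$ on a ball of level $j$ places every $\epsilon$-optimal point inside that ball. For all but at most one of the balls, $\mathbb P_f(\hat x\notin G_Q)\ge1/2$, so (9) applies. The exceptional ball has weight $\epsilon_j^{-2}\le\epsilon^{-2}$, and the levels below $j_0$ have total weight $O(1)$. It remains to prove $\mathbb E_f[\tau]\gtrsim\epsilon^{-2}L$.

Fix a small constant $\eta>0$. By Lemma 4.1, only $O(1)$ cubes have roughness above $\eta$. There is therefore a level $k$ with $\epsilon\le\eta\epsilon_k\lesssim\epsilon$, and a cube $R\in\mathcal Q_k$ containing a maximizer, such that $u_R\le\eta$. On $R$ we have $\Delta\le2\eta\epsilon_k$.

Choose two disjoint open balls in $R$ of radius $2^{-k-2}$. A bump of height $4\eta\epsilon_k$ on either ball has norm $O(\eta)\le B/2$, and adding it places every $\epsilon$-optimal point inside that ball. Under $f$, the output misses one of the two balls with probability at least $1/2$. Inequality (9) now gives $\mathbb E_f[\tau]\gtrsim\epsilon^{-2}L$. ∎
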